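# From Informative Absence to Informative Recurrence

Claude

*Autonomous unpublished manuscript*

*Production errors and the limits of context diversity in language learning*

## Abstract

Learners discover that some expressions are excluded from their language, although slips and mishearings occasionally expose them to those expressions. Which organization of experience best supports this discovery? In Zhao's error-free hierarchical model, splitting contexts always strengthens the evidence against permission. With $N$ observations the maximum is $A\log N+O(1)$ nats, where $A$ is the first shape parameter of the Beta prior on mean use. We determine how far this principle extends. We add independent errors at a fixed, known rate $\varepsilon\in(0,1)$, the same under both grammars. We study the expected evidence against a prohibited expression as $N\to\infty$, with contexts allocated independently of what is heard. One observation per context now yields only $(A/2)\log N+O(1)$, however small $\varepsilon$ is. The best allocation uses contexts of logarithmic length and yields $A\log(N/\log N)$ plus a constant that we find exactly. No dependence among occasions that respects the mean use can improve on this by more than a further constant, which we also find. For contexts of equal length, we derive a joint evidence law accurate to $O(1)$ at all relative growth rates of their number and length. Finally, when contexts end unnoticed with a fixed probability $h\in(0,1)$ per occasion, the coefficient of $\log N$ is $A\max\{1/2,\,1-\log(1-h)/\log\varepsilon\}$, with a transition at $h=1-\sqrt\varepsilon$.

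**Keywords:** language acquisition; indirect negative evidence; production errors; context diversity; hierarchical Bayesian inference; sparse detection.

## 1. Introduction

Most English speakers accept *She gave the library a book* and reject *She donated the library a book*. A child may nevertheless hear the second sentence, or mishear another sentence as it. The child must then decide whether the form is a rare but legitimate option or an occasional mistake. What kind of experience makes this decision easiest?

Bayesian accounts explain restriction through the mismatch between expected and observed use [2,3], and some let learners treat part of their input as noise [4]. Zhao [1] showed that the organization of experience also matters. When usage rates vary among contexts around an uncertain shared mean, omissions obey a joint law in the number and length of contexts. Splitting a context strengthens the evidence, so one observation per context is optimal. Zhao also gives the Bayesian update for an omission history when errors are possible, but does not derive evidence laws for histories that contain errors. At any positive error rate, almost all long histories are of this kind.

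We show that errors change both the optimal allocation and the attainable evidence. A rare legitimate form tends to recur in the few contexts that favor it, whereas independent errors are scattered. A learner who leaves every context after one observation cannot see this difference, and asymptotically loses half of the available evidence.

The closest mathematical work concerns sparse detection. Detection boundaries for independent mixtures identify the power of the sample size at which a rare component becomes visible [5,6], and related results cover binary responses [7]. For coins with two possible biases, each flipped equally often, Jamieson, Haas, and Recht [8] proved a quadratic penalty for short blocks and a logarithmic penalty for the best block length. Lee and Valiant [9] proved a logarithmic penalty for nonadaptive estimation of the mixture proportion. These results anticipate the orders of magnitude in our comparison of allocations. Our contributions are a law with bounded error for every equal allocation, the exact optimum over all unequal allocations, the exact optimum over arbitrary dependence, and a phase transition for contexts whose boundaries are hidden.

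## 2. Theory

### 2.1 Evidence when prohibited forms are sometimes heard

Let $U_t\in\{0,1\}$ indicate a legitimate use of the target on occasion $t$. Under prohibition, $U_t=0$. Under permission we adopt the hierarchy of [1]:

$$\mu\sim\Pi=\mathrm{Beta}(A,B),\qquad \theta_i\mid\mu\sim\mathrm{Beta}(\kappa\mu,\kappa(1-\mu)).\tag{1}$$

The local rates are independent given $\mu$. Given the rates, the $U_t$ are independent, with mean $\theta_i$ in context $i$. The learner hears

$$Y_t=\max(U_t,\xi_t),$$

where the errors $\xi_t$ are Bernoulli$(\varepsilon)$ variables, independent of each other and of everything else. Throughout, $A,B,\kappa>0$ and $\varepsilon\in(0,1)$ are fixed and known. The allocation of occasions to contexts does not depend on what is heard. It is known to the learner, except in Section 2.5.

Write $P_0$ for the law of the record under prohibition and $P_\mu$ for its law under permission with shared mean $\mu$. With $\bar P=\int P_\mu\,d\Pi$, define

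$$L=\frac{d\bar P}{dP_0},\qquad I=-\log L,\qquad \bar I=\mathbb E_0 I.$$

The record lowers the log odds of permission by $I$. Thus $\bar I$ is the expected evidence against an expression that really is prohibited. If $i(t)$ is the context of occasion $t$, then

$$L=\mathbb E\prod_t z_t(\theta_{i(t)}),\qquad z_t(\theta)=1-\theta+\theta Y_t/\varepsilon,\tag{2}$$

where the expectation is over the rates.

For a history of complete absence, Equation (2) is exactly Zhao's likelihood, so his results remain true for that history. In particular, $C$ contexts with $n$ omissions each give

$$L\sim G\,(Cd_n)^{-A},\qquad G=\frac{\Gamma(A+B)}{\Gamma(B)},\qquad d_n=\sum_{j=0}^{n-1}\frac{\kappa}{\kappa+j}.$$

Complete absence, however, now has probability $(1-\varepsilon)^{Cn}$ under prohibition. We need the scale that replaces $Cd_n$ for typical histories.

### 2.2 A joint law for contexts and errors

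Two functions describe the competition between use and error. For $0<\sigma\le1$, let

$$J(\sigma)=\mathrm{kl}\big(\varepsilon+(1-\varepsilon)\sigma\,\big\|\,\varepsilon\big),\qquad \Lambda(\sigma)=\kappa\int_\sigma^1\frac{(1-\theta)^{\kappa-1}}{\theta}\,d\theta,$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Errors imitate a usage rate $\sigma$ for $n$ occasions with probability about $e^{-nJ(\sigma)}$. When $\mu$ is small, a fraction of about $\mu\Lambda(\sigma)$ of contexts have rates above $\sigma$.

**Proposition 1 (joint evidence law with errors).** For $C$ contexts of length $n$ in the hierarchy (1), put

$$\tau=\max\{\sigma\le1: nJ(\sigma)\le\log 2C\},\qquad T=C\Lambda(\tau)+\frac{Cn^{-\kappa}}{\sqrt{1+C\varepsilon^n}}.$$

Along any integer sequences with $Cn\to\infty$,

$$\boxed{\bar I=A\log T+O(1),}\tag{3}$$

and $I-\bar I$ is bounded in $P_0$-probability. If also $\limsup\tau<1$, then $\bar I=A\log T-\log G+o(1)$, and $LT^A\to G$ in $P_0$-probability.

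Supplement S3 gives the proof. The threshold $\tau$ is roughly the highest rate that errors imitate in any of the $C$ contexts. The first term of $T$ accounts for contexts that would stand out above it. The second dominates when contexts are so short that errors can fill some of them entirely.

### 2.3 The best allocation at fixed observation count

Proposition 1 compares equal allocations. A mixture of brief and extended contexts might do better, so we now optimize over every partition of the observations. Define

$$\gamma=\max_{0<\sigma<1}J(\sigma)\Lambda(\sigma).$$

The product tends to zero at both endpoints, so the maximum is attained at some interior point $\sigma^*$.

**Proposition 2 (limit of context refinement).** In the hierarchy (1), one observation per context gives $\bar I=\frac A2\log N+O(1)$. Over all allocations of $N$ observations,

$$\boxed{\max\bar I=A\log\frac{\gamma N}{\log N}-\log G+o(1).}\tag{4}$$

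Contexts of length $\lceil\log N/J(\sigma^*)\rceil$ attain this value up to $o(1)$. Every sequence of allocations that does so places all but $o(N)$ observations in contexts whose lengths lie between two positive constant multiples of $\log N$.

Splitting an optimal allocation into single observations therefore removes asymptotically half of its expected evidence. The proof (Supplement S4) bounds the information per observation simultaneously for all context lengths.

### 2.4 A ceiling for every organization of use

The factor $\log N$ in Equation (4) might be a defect of Beta rates or of independent contexts. We next drop both assumptions.

**Proposition 3 (universal ceiling).** Keep the prior $\mu\sim\mathrm{Beta}(A,B)$ and the independent errors. Allow any known conditional law of $(U_1,\dots,U_N)$ given $\mu$, subject only to $P_\mu(U_t=1)\le\mu$ for every $t$. The supremum over these models satisfies

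$$\sup\bar I=A\log\frac{N\log(1/\varepsilon)}{\log N}-\log\frac{G}{\Gamma(A+2)}+o(1).\tag{5}$$

No model in this class recovers the error-free rate $A\log N+O(1)$. The original hierarchy, optimally allocated, is within a constant of the best of them. Supplement S5 proves the bound and constructs a model that attains it.

### 2.5 Persistent contexts with hidden boundaries

Learners often cannot tell when a context has ended. We therefore combine the hierarchy (1) with the renewal process of [1, Supplement S10.3]. Before each occasion after the first, a new context begins independently with probability $h$. The learner notices each such change independently with probability $\delta$. The record consists of the $Y_t$ and the noticed changes.

Without errors, the probability of complete absence given $\mu$ lies between $(1-\mu)^N$ and $(1-h\mu)^N$. Its evidence is then $A\log N+O(1)$ for every $h>0$. With errors, the leading coefficient depends on persistence.

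**Proposition 4 (persistence transition).** Fix $h\in(0,1)$ and $\delta\in[0,1]$, both known. Put

$$c=1-h,\qquad \omega=\varepsilon(1-h\delta),\qquad M=\Big\lceil\frac{\log N}{\log(1/\omega)}\Big\rceil.$$

As $N\to\infty$,

$$\boxed{\bar I=\frac A2\log\Big[N\sum_{m=1}^{M}\Big(\frac{c^2}{\omega}\Big)^m m^{-2\kappa}\Big]+O(1),}\tag{6}$$

and $I-\bar I$ is bounded in $P_0$-probability. In particular,

$$\bar I=\begin{cases}\dfrac A2\log N+O(1),&c^2<\omega,\\[6pt] A\Big(1-\dfrac{\log c}{\log\omega}\Big)\log N-A\kappa\log\log N+O(1),&c^2>\omega.\end{cases}$$

The $m$th term compares two explanations of a run of $m$ targets with no noticed change of context. Legitimate use produces such runs at a rate of order $\mu c^m m^{-\kappa}$, and errors produce them at a rate of order $\omega^m$. The sum stops at the length of the longest run that errors typically produce. Supplement S6 shows that no other feature of the record adds more than $O(1)$ nats.

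## 3. Methods

The proofs locate the scale $1/T$ below which the shared mean cannot be distinguished from zero. The prior assigns this region a mass of order $T^{-A}$. Upper bounds on evidence come from divergence estimates, and lower bounds come from explicit tests.

The variational inequality in Supplement S1 is standard in Bayesian information theory [10], as is testing over successive shells of the parameter space [11]. The overlap calculation in S5 adapts a method of Arias-Castro et al. [12], which Addario-Berry et al. [13] used to obtain a related bound for Gaussian signals on sets of fixed size.

No new data were collected. The numbers below are evaluations of the displayed formulas.

## 4. Results

### 4.1 Refinement can fail with two observations

Take $A=1$, $B=99$, $\kappa=1$, and $\varepsilon=0.1$. Equation (2) gives the following values.

| Allocation | $L$, no target | $L$, one target | $L$, two targets | $\bar I$ |
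|---|---|---|---|---|
| Two contexts | 0.98020 | 1.07822 | 1.19604 | 0.00085 |
| One context | 0.98510 | 1.03411 | 1.59302 | 0.00147 |

Complete absence is more informative across two contexts, as Zhao's inequality requires. Expected evidence has the opposite ordering, because a single context better distinguishes an isolated slip from repeated use.

### 4.2 Errors cost most in short contexts

Proposition 1 gives the following scales.

| Experience | Error-free scale $Cd_n$ | Scale $T$ with errors |
|---|---|---|
| Fixed $n$ | $\asymp C$ | $\asymp\sqrt C$ |
| $n\to\infty$, $C\varepsilon^n\ge1$ | $\sim\kappa C\log n$ | $\asymp\sqrt C\,\varepsilon^{-n/2}n^{-\kappa}$ |
| $n\sim\log C/J(\sigma)$, $0<\sigma<1$ | $\sim\kappa C\log n$ | $\sim C\Lambda(\sigma)$ |
| $n/\log 2C\to\infty$ | $\sim\kappa C\log n$ | $\sim\frac\kappa2C\log\frac{n}{\log 2C}$ |

At fixed $C$, Zhao's double-logarithmic law survives, and errors cost exactly $A\log2$ nats in the limit. At fixed $n$, they cost half of the evidence.

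### 4.3 Noticing boundaries moves the transition

The transition in Proposition 4 occurs at $h=1-\sqrt\varepsilon$ when boundaries are hidden, and at $h=1-\varepsilon$ when all are noticed. For $\varepsilon=0.01$, the limits of $\bar I/(A\log N)$ are as follows.

| Renewal probability $h$ | 0.05 | 0.5 | 0.95 | 0.995 |
|---|---|---|---|---|
| Boundaries hidden | 0.989 | 0.849 | 0.500 | 0.500 |
| Boundaries noticed | 0.989 | 0.869 | 0.606 | 0.500 |

The first column uses the renewal probability selected for article use in [1, Supplement S10.2]. At the transition itself, Equation (6) has a second threshold. Up to $O(1)$, the excess over $\frac A2\log N$ is $A(\frac12-\kappa)\log\log N$ for $\kappa<\frac12$, is $\frac A2\log\log\log N$ for $\kappa=\frac12$, and is zero for $\kappa>\frac12$.

## 5. Discussion

### 5.1 Why persistence becomes useful

New contexts give a rare expression more chances to meet a setting that favors it. Repetition lets the learner recognize that setting. Without errors a single occurrence suffices for recognition, so only diversity matters. With errors, recognition requires a cluster stronger than any that chance has produced, and the required cluster grows with experience.

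The persistence transition has mathematical relatives. Infinite Fisher information produces nonstandard boundary behavior in independent mixtures [14]. For hidden boundaries and $c^2>\varepsilon$, the reciprocal $\alpha$ of the exponent $1-\log c/\log\varepsilon$ solves $\mathbb E_0(cY_t/\varepsilon)^\alpha=1$. The same kind of moment equation governs the Derrida–Hilhorst singularity for products of random $2\times2$ matrices [15,16]. We do not use those results. Here the hidden rate ranges over a continuum, which produces the correction involving $\kappa$.

### 5.2 Predictions and scope

An experiment that presents only omissions should, according to the model, find that diversity strengthens restriction. With sufficiently long exposure to scattered errors, an ideal learner instead restricts most at an intermediate context length.

Our constants depend on $\varepsilon$. When $N\varepsilon$ is small, complete absence is typical and Zhao's ordering describes most histories. We have not treated unknown error rates, errors that cluster by context, or learners who choose when to leave a context.

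## 6. Conclusion

Under independent errors at any fixed, known, positive rate, context refinement does not extend from complete absence to expected evidence. Maximal diversity yields asymptotically half of what is available, logarithmic contexts are optimal, and a loss of $A\log\log N+O(1)$ nats is unavoidable for allocations fixed in advance. A learner who sometimes hears a prohibited form obtains the other half of the evidence from its failure to recur.

---

# Supplement

The symbols $k$ and $K$ denote positive constants that may change from line to line. They depend only on quantities held fixed in the argument. Asymptotic statements concern all sufficiently late terms of a sequence. We write $\|\cdot\|_p$ for the $L^p(P_0)$ norm and $D(\mu)=\mathrm{KL}(P_0\|P_\mu)$. For a single context of length $n$ this divergence is $D_n(\mu)$. For a fixed allocation, $D$ is the sum of these terms over contexts.

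## S1. From a detection scale to an evidence law

**Lemma 1.** Let $T\to\infty$.

**(a)** Suppose that

- (i) $D(\mu)\le K$ for $\mu\le1/T$;
- (ii) for each $x\in[1,T]$ there is an event $\mathcal E_x$ with $P_0(\mathcal E_x^c)\le Ke^{-kx}$ and $P_\mu(\mathcal E_x)\le Ke^{-kx}$ for all $\mu\ge x/T$.

Then $\mathbb E_0|I-A\log T|=O(1)$.

**(b)** If $\limsup D(s/T)\le s$ for every fixed $s>0$, then $\bar I\le A\log T-\log G+o(1)$.

**(c)** Suppose that events $\mathcal E$ satisfy $P_0(\mathcal E^c)=o(1/\log T)$ and $\bar P(\mathcal E)\le(g+o(1))T^{-A}$, with $g>0$ fixed. Then $\bar I\ge A\log T-\log g-o(1)$. If the reverse inequality also holds up to $o(1)$, then $LT^A\to g$ in $P_0$-probability.

**Proof.** Jensen's inequality, applied with the probability measure proportional to $e^{-D(\mu)}d\Pi$, gives

$$\bar I\le-\log\int e^{-D(\mu)}\,d\Pi.$$

Substituting $\mu=s/T$ and applying Fatou's lemma proves (b). Under (i), the same inequality gives $\bar I\le A\log T+K$.

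To finish (a), divide $(0,1)$ into $(0,1/T)$ and the shells $[x/T,2x/T)\cap(0,1)$, for $x=1,2,4,\dots<T$. A shell has prior mass at most $K(x/T)^A$. Let $L_x$ be the likelihood ratio of the normalized mixture over that shell. The Cauchy–Schwarz inequality gives

$$\mathbb E_0\sqrt{L_x}\le\sqrt{\mathbb E_0[L_x;\mathcal E_x]}+\sqrt{P_0(\mathcal E_x^c)}\le Ke^{-kx}.$$

For the initial interval the corresponding expectation is at most one. By subadditivity of the square root, $\mathbb E_0\sqrt L\le KT^{-A/2}$. Hence the negative part of $I-A\log T$ has bounded mean. Together with the upper bound on $\bar I$, this proves (a).

For (c), put $W=LT^A/g$ and $q=P_0(\mathcal E^c)$. By Jensen's inequality, $\mathbb E_0[\log W;\mathcal E^c]\le q\log(T^A/(gq))=o(1)$. Also $\mathbb E_0[W-1;\mathcal E]\le o(1)$. Therefore

$$\mathbb E_0\log W\le o(1)-\mathbb E_0[W-1-\log W;\mathcal E].$$

The last integrand is nonnegative and is bounded away from zero outside each neighborhood of $W=1$. Both conclusions follow. $\square$

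## S2. The information in one context

### S2.1 Properties of the local rate

The function $J$ is increasing and convex, with $J(0)=0$, $J(1)=\log(1/\varepsilon)$, and $J(\sigma)\asymp\sigma^2$. The local rate $\theta$ increases stochastically with $\mu$, since its densities have a monotone likelihood ratio. Its moments satisfy

$$\mathbb E_\mu\theta^m=\mu\prod_{j=1}^{m-1}\frac{\kappa\mu+j}{\kappa+j}\ge k\mu m^{-\kappa}.\tag{7}$$

For the rest of S2, let $\mu\le1/2$ and $b=\kappa(1-\mu)$. We use three consequences of the Beta form.

- The omission probability is $m_n(\mu)=\mathbb E_\mu(1-\theta)^n=\prod_{j=0}^{n-1}(1-\frac{\kappa\mu}{\kappa+j})\ge e^{-2\mu d_n}$.
- On $[1/2,1)$, the density of $\theta$ is $\asymp\mu(1-\theta)^{b-1}$.
- We have $\mathbb E_\mu[\theta f(\theta)]=\mu\,\mathbb Ef(\theta')$, where $\theta'\sim\mathrm{Beta}(1+\kappa\mu,b)$ has density at most $K(1-\theta)^{b-1}$. In particular, $\mathbb E_\mu[\theta;\theta\le\sigma]\le K\mu\sigma$.

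Let $F_\mu$ be the distribution function of $\theta$. With $\mathrm B$ the Beta function,

$$F_\mu(\theta)=\frac{\theta^{\kappa\mu}}{\kappa\mu\,\mathrm B(\kappa\mu,b)}\Big[1+\kappa\mu\int_0^1v^{\kappa\mu-1}\big((1-\theta v)^{b-1}-1\big)\,dv\Big].$$

The integral is bounded in absolute value by $\int_0^1|(1-v)^{b-1}-1|\,dv/v\le K$. Thus $F_\mu'/F_\mu=(1+O(\mu))\kappa\mu\,\theta^{-1}(1-\theta)^{b-1}$ as $\mu\to0$. Replacing $b$ by $\kappa$ changes the integral of $\theta^{-1}(1-\theta)^{b-1}$ over $(\sigma,1)$ by $O(\mu)$, uniformly in $\sigma$. Hence, uniformly in $\sigma\in(0,1]$,

$$-\log F_\mu(\sigma)=\mu\Lambda(\sigma)+O\big(\mu^2(1+\Lambda(\sigma))\big).\tag{8}$$

### S2.2 Separating visible from invisible rates

For one context, write $\ell_\theta=\prod_{t\le n}z_t(\theta)$ and $\ell=\mathbb E_\mu\ell_\theta$, where the expectation is over $\theta$. Then $D_n(\mu)=-\mathbb E_0\log\ell$. With $\rho=1/\varepsilon-1$,

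$$\|\ell_\theta-1\|_2^2=(1+\rho\theta^2)^n-1\le n\rho\theta^2(1+\rho\theta^2)^n.\tag{9}$$

We also use the elementary inequality

$$x-\log(1+x)\le\frac{x^2}{1+x}\le\frac{\min(|x|,x^2)}{m}\qquad(1+x\ge m,\ 0<m\le1).\tag{10}$$

**Lemma 2.** Let $1<p\le2$, $a_p=p\varepsilon^{1-p}$, $\mu\le1/2$, and $0<\sigma\le1$. Then

$$D_n(\mu)\le-\log F_\mu(\sigma)+\frac{K\mu^p\,(1+nJ(\sigma))\,e^{(p-1)a_p nJ(\sigma)}}{F_\mu(\sigma)^2\,m_n(\mu)}.$$

**Proof.** On $[0,1/\varepsilon]$,

$$x^p-1-p(x-1)\le(p-1)a_p(x\log x-x+1).$$

Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Substitute $x=z_t(\theta)$ and take expectations to obtain $\mathbb E_0z_t(\theta)^p\le1+(p-1)a_pJ(\theta)$. Hence $\|\ell_\theta\|_p^p\le Q:=e^{(p-1)a_pnJ(\sigma)}$ for $\theta\le\sigma$.

For these $\theta$ we have $\|\ell_\theta-1\|_p\le K\theta\sqrt n\,Q^{1/p}$. This follows from (9) if $n\theta^2\le1$, and from the triangle inequality otherwise.

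Put $X=\mathbb E_\mu[\ell_\theta\mid\theta\le\sigma]-1$. Minkowski's inequality gives

$$\|X\|_p\le K\mu\sigma\sqrt n\,Q^{1/p}/F_\mu(\sigma).$$

Moreover, $\mathbb E_0X=0$, $\ell\ge F_\mu(\sigma)(1+X)$, and

$$1+X\ge\mathbb E_\mu[(1-\theta)^n\mid\theta\le\sigma]\ge m_n(\mu).$$

By (10), $D_n(\mu)\le-\log F_\mu(\sigma)+\|X\|_p^p/m_n(\mu)$. Finally, $(\sigma\sqrt n)^p\le1+n\sigma^2\le K(1+nJ(\sigma))$. $\square$

Since $a_p\to1$ as $p\downarrow1$, for each $\lambda<1$ we can choose $p$ with $a_p\lambda<1$.

## S3. Proof of the joint evidence law

By passing to subsequences, it suffices to treat $\limsup\tau<1$ and $\tau\to1$.

### S3.1 Contexts that errors cannot nearly fill

Suppose that $\limsup\tau<1$. Then $nJ(\tau)=\log2C$, so $n\to\infty$ and $\tau\asymp\sqrt{\log(2C)/n}$. Write $\Lambda=\Lambda(\tau)\asymp\log(e/\tau)$. Since $T\sim C\Lambda$, we may take $T=C\Lambda$. These relations give

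$$k\le\Lambda\le K\log n,\qquad d_n\le K\log n\le KT.$$

In particular, $T\to\infty$. For $\sigma<\sigma'$ bounded away from one, we also have $\Lambda(\sigma)-\Lambda(\sigma')\le K\log(\sigma'/\sigma)$.

**Upper bound.** Fix $s>0$, $\lambda\in(0,1)$, and $p$ with $a_p\lambda<1$. Apply Lemma 2 with $\mu=s/T$ and $\sigma=\lambda\tau$. By (8),

$$-C\log F_\mu(\lambda\tau)\le s\big(1+K\log(1/\lambda)\big)+o(1),$$

with $K$ independent of $\lambda$. Both $F_\mu(\lambda\tau)$ and $m_n(\mu)$ are bounded away from zero. Convexity gives $nJ(\lambda\tau)\le\lambda\log2C$. Thus $C$ times the remainder in Lemma 2 is at most

$$K\Lambda^{-p}\,\log(2C)\,C^{-(p-1)(1-a_p\lambda)}\le KT^{-k}\to0.$$

Letting $\lambda\uparrow1$ verifies the hypothesis of Lemma 1(b).

**Lower bound.** Define $y>0$ by $y^2=\Lambda+\sqrt{\log2C}$, and put $\sigma_j=\tau+jy/\sqrt n$ for $j=1,2$. Then $y\to\infty$, $y/\sqrt n\to0$, and $\log T\le y^4+y^2$. Furthermore,

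$$0\le\Lambda-\Lambda(\sigma_2)\le K\log\big(1+Ky/\sqrt{\log2C}\big)=o(\Lambda).$$

To check the last step, consider subsequences. If $\Lambda\to\infty$, the logarithm is $O(\log\Lambda)$. If $\Lambda$ is bounded, then $C\to\infty$ and the logarithm tends to zero.

Let $\mathcal E$ be the event that every context contains at most $n(\varepsilon+(1-\varepsilon)\sigma_1)$ targets. Convexity gives $J(\sigma_1)\ge J(\tau)+J(y/\sqrt n)$. By the Chernoff bound,

$$P_0(\mathcal E^c)\le Ce^{-nJ(\sigma_1)}\le e^{-ky^2}=o(1/\log T).$$

By Hoeffding's inequality, a context with $\theta>\sigma_2$ stays below the threshold with probability at most $\zeta=e^{-2(1-\varepsilon)^2y^2}$. With $F=F_\mu(\sigma_2)$, it follows that

$$P_\mu(\mathcal E)\le\big(F+\zeta(1-F)\big)^C\le F^{C(1-\zeta/F)}.$$

Fix a small $\mu_0>0$. For $\mu\le\mu_0$, Equation (8) gives $F\ge e^{-2\mu_0y^2}$, so $\zeta/F\to0$ uniformly. A second use of (8) gives

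$$P_\mu(\mathcal E)\le\exp\{-(1-K\mu_0-o(1))\mu T\}\qquad(\mu\le\mu_0).$$

For larger $\mu$, monotonicity gives $P_\mu(\mathcal E)\le P_{\mu_0}(\mathcal E)\le e^{-kT}$. Integrating and then letting $\mu_0\downarrow0$ yields $\bar P(\mathcal E)\le(G+o(1))T^{-A}$. Lemma 1(c) completes this case.

### S3.2 Contexts that errors can nearly fill

Suppose that $\tau\to1$. Passing to a further subsequence, assume that $C\varepsilon^n\ge1$ always or that $C\varepsilon^n<1$ always.

**The scale.** Let $p_i=\binom ni(1-\varepsilon)^i\varepsilon^{n-i}$ be the $P_0$-probability of $i$ omissions in a context. We have $p_{i+1}\ge2p_i$ for $i<i_0:=\lfloor(1-\varepsilon)n/3\rfloor$. Let $j$ be the least integer with $Cp_j\ge1$, and put $v=\max(1,C\varepsilon^n)$. We claim that $j$ exists, that $j\le i_0$, and that

$$T\asymp\frac{C}{\sqrt v}\Big(\frac{1+j}{n}\Big)^\kappa.\tag{11}$$

If $C\varepsilon^n\ge1$, then $j=0$ and $\tau=1$, so the claim holds.

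Otherwise $n\to\infty$, and $\tau\to1$ implies $\varepsilon^{-n}=Ce^{o(n)}$. Put $j'=n(1-\varepsilon)(1-\tau)=o(n)$. For integers of the form $i=n(1-\varepsilon)(1-\sigma)$, Stirling's formula gives

$$k(1+i)^{-1/2}e^{-nJ(\sigma)}\le p_i\le e^{-nJ(\sigma)}.$$

The upper bound shows that $j\ge j'$. The lower bound at $i=\lceil j'\rceil$, followed by doubling, shows that $j\le j'+K\log(2+j')=o(n)$. Thus $1+j\asymp1+n(1-\tau)$. Since $\Lambda(\tau)\asymp(1-\tau)^\kappa$, Equation (11) follows.

In both cases, (11) implies $n/T\to0$ and $C\varepsilon^{-n}\le KT^2n^{2\kappa}e^{o(n)}$, where the last factor is absent if $C\varepsilon^n\ge1$. Hence, for every fixed $k>0$,

$$C\varepsilon^{-n}e^{-kn}\le KT^2.\tag{12}$$

**Condition (i) of Lemma 1.** Let $\mu\le1/T$. Then $\ell\ge(1-\mu)^n\ge1/2$. Write $\ell-1=X_1+X_2$, where

$$X_1=\mathbb E_\mu[\ell_\theta;\theta>\tfrac12],\qquad X_2=\mathbb E_\mu[\ell_\theta-1;\theta\le\tfrac12]-P_\mu(\theta>\tfrac12).$$

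By (10), $D_n(\mu)\le K\mathbb E_0[\min(X_1,X_1^2)+X_2^2]$. Equation (9) gives $\mathbb E_0X_2^2\le K\mu^2\varepsilon^{-n}e^{-kn}$, so $C\mathbb E_0X_2^2\le K$ by (12).

When there are $i$ omissions, $X_1=q_i/p_i$, where $q_i=P_\mu(i\text{ omissions},\ \theta>1/2)$. This ratio decreases with $i$, and $\sum_iq_i\le2\mu$. The density bound in S2.1 gives

$$q_i\le K\mu\binom ni\int_0^1u^{i+b-1}(1-u)^{n-i}\,du\le K\mu(1+i)^{\kappa-1}n^{-\kappa},$$

because $n^{\kappa\mu}$ is bounded. Now

$$C\,\mathbb E_0\min(X_1,X_1^2)\le C\sum_{i<j}q_i+C\sum_{i=j}^{i_0}\frac{q_i^2}{p_i}+C\frac{q_{i_0}}{p_{i_0}}\sum_{i>i_0}q_i.$$

The first term vanishes unless $v=1$, and is at most $K\mu T$ by (11). The second is at most $K(\mu T)^2$, because $Cp_i\ge v2^{i-j}$ in its range. The third is at most $4C\mu^2\varepsilon^{-n}2^{-i_0}\le K$ by (12). This proves (i).

**Condition (ii).** It suffices to consider $x$ above a fixed constant. Count the contexts with at most $\max(j-1,0)$ omissions. This count is binomial, with mean at most $2v$ under $P_0$. Let $\mu\ge x/T$.

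If $j=0$, the success probability under $P_\mu$ is at least $\varepsilon^n+(1-\varepsilon^n)\mathbb E_\mu\theta^n$. By (7) and (11), the mean exceeds its null value by at least $kx\sqrt v$.

If $j\ge1$, then $v=1$. By Markov's inequality, a context with $1-\theta\le j/(2n)$ is counted with probability at least $1/2$. Such rates have probability at least $k\mu(j/n)^\kappa$, by the density bound and monotonicity in $\mu$. The mean again exceeds its null value by at least $kx\sqrt v$.

Let $\mathcal E_x$ be the event that the count exceeds its null mean by at most $kx\sqrt v/2$. Bernstein's inequality bounds both error probabilities by $\exp\{-kx^2v/(v+x\sqrt v)\}\le e^{-kx}$. Lemma 1(a) completes the proof of Proposition 1. $\square$

## S4. Why unequal allocations do no better

The statement about single observations is Proposition 1 with $n=1$.

For attainment, take $n=\lceil\log N/J(\sigma^*)\rceil$ and $C=\lfloor N/n\rfloor$. Then $\tau\to\sigma^*$, and the scale in Proposition 1 is asymptotic to $\gamma N/\log N$. Placing the remaining observations in one more context cannot decrease the divergence $\bar I$.

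For the converse, put $u=\log N$, $T=\gamma N/u$, and $\mu=s/T$, with $s>0$ fixed. For $n>u^2$, the bound $\ell\ge m_n(\mu)$ gives

$$D_n(\mu)\le2\mu d_n=o(n\mu/u)$$

uniformly in $n$.

For $n\le u^2$, fix $\lambda\in(1/2,1)$ and $p$ with $a_p\lambda<1$. Let $\sigma_n=\max\{\sigma\le1:nJ(\sigma)\le\lambda u\}$. Then

$$\Lambda(\sigma_n)=\frac{n}{\lambda u}J(\sigma_n)\Lambda(\sigma_n)\le\frac{\gamma u}{\lambda}.$$

The equality also holds when $\sigma_n=1$, since both sides vanish. Consequently $F_\mu(\sigma_n)$ and $m_n(\mu)$ tend to one uniformly. The remainder in Lemma 2 is at most $K\mu^p(1+u)N^{(p-1)a_p\lambda}=o(\mu/u)$. With (8), this gives

$$D_n(\mu)\le\frac{n\mu}{\lambda u}\big[J(\sigma_n)\Lambda(\sigma_n)+o(1)\big]$$

uniformly in $n\le u^2$. Summing over any allocation yields $D(s/T)\le s/\lambda+o(1)$. Let $\lambda\uparrow1$ and apply Lemma 1(b) to a maximizing sequence of allocations. This proves (4).

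Finally, $J(\sigma_n)\Lambda(\sigma_n)\le\gamma/2$ unless $ku\le n\le Ku$, for constants independent of $\lambda$. Suppose that, along a subsequence, a fraction at least $f>0$ of the observations lie in contexts outside this range. The same sum then gives $\limsup D(s/T)\le(1-f/2)s$. Lemma 1(b), applied with scale $(1-f/2)T$, shows that the allocation falls short of (4) by a positive constant. This proves Proposition 2. $\square$

## S5. Why no dependence structure removes the loss

Put $M=\log N/\log(1/\varepsilon)$, $T=N/M$, and $g=G/\Gamma(A+2)$. The Beta density gives

$$\int(1-\mu T)_+\,d\Pi\sim gT^{-A}.\tag{13}$$

**The bound.** Let $\mathcal U=\{t:U_t=1\}$. Given this set, the likelihood ratio is $\ell_{\mathcal U}=\prod_{t\in\mathcal U}(Y_t/\varepsilon)$. Write $\Pr$ for the joint law of $\mu$ and $\mathcal U$ under permission. For every record,

$$L\ge\Pr(\mathcal U=\emptyset)\ge\int(1-N\mu)_+\,d\Pi\ge kN^{-A}.\tag{14}$$

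Fix $\lambda\in(0,1)$ and let $\mathcal S=\{\mu\le\lambda/T,\ |\mathcal U|\le\lambda M\}$. Markov's inequality and (13) give

$$\Pr(\mathcal S)\ge\int(1-\mu T/\lambda)_+\,d\Pi\sim g(\lambda/T)^A.$$

Since $\Pr(t\in\mathcal U,\ \mu\le\lambda/T)\le KT^{-A-1}$, it follows that $\Pr(t\in\mathcal U\mid\mathcal S)\le K/T$ for every $t$.

Let $L'=\mathbb E[\ell_{\mathcal U}\mid\mathcal S]$, so that $\mathbb E_0L'=1$ and $L\ge\Pr(\mathcal S)L'$. For independent sets $\mathcal U,\mathcal U'$ drawn conditionally on $\mathcal S$,

$$\mathrm{Var}_0L'=\mathbb E\,\varepsilon^{-|\mathcal U\cap\mathcal U'|}-1\le N^\lambda\Pr(\mathcal U\cap\mathcal U'\ne\emptyset)\le\frac{KN^{1+\lambda}}{T^2}=KM^2N^{\lambda-1}.$$

By Chebyshev's inequality, $L\ge\lambda\Pr(\mathcal S)$ except on an event of $P_0$-probability $o(1/\log N)$. By (14), that event contributes at most $o(1)$ to $\bar I$. Thus

$$\bar I\le A\log T-\log g-(A+1)\log\lambda+o(1),$$

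uniformly over the models. Now let $\lambda\uparrow1$.

**A model attaining the bound.** Form $C=\lfloor N/n\rfloor\sim T$ disjoint blocks of length $n=\lceil M+\sqrt M\rceil$. With probability $\min(1,C\mu)$, let $\mathcal U$ be one uniformly chosen block. Otherwise let it be empty. Every marginal probability is at most $\mu$.

Let $\mathcal E$ be the event that no block consists entirely of targets. Then $P_0(\mathcal E^c)\le N\varepsilon^n\le\varepsilon^{\sqrt M}=o(1/\log T)$. Also $\bar P(\mathcal E)\le\int(1-C\mu)_+\,d\Pi\sim gT^{-A}$. Lemma 1(c) completes the proof of Proposition 3. $\square$

## S6. Proof of the persistence transition

Let $R_t$ indicate a noticed change immediately before occasion $t$. For $t\ge2$ these are independent Bernoulli$(h\delta)$ variables under every hypothesis. Add an independent copy $R_1$, which does not affect $L$. With $c,\omega,M$ as in Proposition 4, put

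$$\eta=1-h\delta,\qquad w_m=(c/\omega)^m m^{-\kappa},\qquad T^2=N\sum_{m=1}^M\omega^mw_m^2.$$

Since $\omega<N\omega^M\le1$, we have

$$k\sqrt N\le T\le KN,\qquad w_m\le KT\,\omega^{(M-m)/2}\quad(m\le M).\tag{15}$$

It suffices to verify the two conditions of Lemma 1(a).

### S6.1 Smaller means remain hidden

Let $\mu\le1/T$. Let $o_t$ be the odds under $P_\mu$ that $U_t=1$, given $Y_1,\dots,Y_{t-1}$ and all the $R_s$. If the corresponding probability is $u$, then

$$\mathrm{kl}\big(\varepsilon\,\|\,\varepsilon+(1-\varepsilon)u\big)\le\min\Big\{-\log(1-u),\ \frac{u^2}{\varepsilon(1-u)}\Big\}.$$

The $R_s$ have the same law under both hypotheses, so the chain rule gives

$$D(\mu)\le K\sum_{t\le N}\mathbb E_0\min(o_t,o_t^2).\tag{16}$$

Fix $t$. For $0\le m<t$, with $\theta'$ as in S2.1, define

$$H_m=\mathbb E_{\theta'}\prod_{s=t-m}^{t-1}\frac{(1-R_{s+1})\,z_s(\theta')}{\eta}.$$

Under $P_0$ and for fixed $\theta'$, the factors are independent with mean one. Hence $H_m$ is a martingale in $m$. We claim that

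$$o_t\le\mu\sum_{m=0}^{t-1}c^m(1-\mu)^{-m-1}H_m.\tag{17}$$

Condition on all the $R_s$, on the observations before $t-m$, and on a context beginning at $t-m$. We compare two events, measuring the joint probability of each with the observed $Y_{t-m},\dots,Y_{t-1}$ relative to the $P_0$-probability of those observations.

- The first event is that this context lasts through $t$ and $U_t=1$. A context continues with conditional probability $c/\eta$ wherever $R_s=0$, so this event has weight $\mu c^mH_m$.
- The second event is $U_{t-m}=\dots=U_t=0$. By Jensen's inequality within each context, it has weight at least $(1-\mu)^{m+1}$.

As $m$ varies, the first events partition $\{U_t=1\}$. Each second event is contained in $\{U_t=0\}$. This proves (17).

For fixed $p>1$, put $r=1-1/p$. The triangle inequality gives $\|z_s(\theta)\|_p\le1-\theta+\theta\varepsilon^{-r}\le\varepsilon^{-r}e^{-k(1-\theta)}$. By Minkowski's inequality and the density bound for $\theta'$,

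$$\|H_m\|_p\le\omega^{-rm}\,\mathbb Ee^{-km(1-\theta')}\le K\omega^{-rm}(m+1)^{-\kappa}e^{\kappa\mu m}.$$

Split the right side of (17) into $o'$, containing the terms $m\le M$, and $o''$, containing the rest. Note that $\mu M\to0$. The martingale property gives $\mathbb E_0H_mH_{m'}=\mathbb E_0H_m^2$ for $m\le m'$. Therefore

$$\mathbb E_0(o')^2\le K\mu^2\sum_{m=0}^M(c^2/\omega)^m(m+1)^{-2\kappa}\le K\mu^2T^2/N\le K/N.$$

For the remaining terms, choose $p\in(1,2]$ with $c\omega^{-r}<1$. Summing a geometric series and using (15),

$$\|o''\|_p\le K\mu\,c^M\omega^{-rM}M^{-\kappa}=K\mu\,w_M\,\omega^{M/p}\le KN^{-1/p}.$$

Since $\min(o_t,o_t^2)\le4(o')^2+4(o'')^p$, Equation (16) gives $D(\mu)\le K$. This is condition (i).

### S6.2 Larger means produce too many runs

For a binary sequence $V$ of length $N$, let

$$S(V)=\sum_{m=1}^Mw_m\cdot\#\{\text{windows of }m\text{ consecutive ones in }V\}.$$

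Put $V_t=Y_t(1-R_t)$ and $V_t^0=\xi_t(1-R_t)$. The sequence $V$ is observable, and $V\ge V^0$, with equality under $P_0$. Under every hypothesis, the $V_t^0$ are independent Bernoulli$(\omega)$ variables.

**Fluctuations due to errors.** We show that for some number $s_0$ and all $x\ge0$,

$$\Pr\big(|S(V^0)-s_0|>xT\big)\le Ke^{-kx}.\tag{18}$$

Extend $V^0$ indefinitely and cut it after each zero. The numbers $g_i$ of ones in the pieces are independent, with $\Pr(g_i=g)=(1-\omega)\omega^g$. A complete piece contributes $f(g)=\sum_{m\le M}w_m(g-m+1)_+$.

The sequence $\omega^{g/2}f(g)$ is the convolution of $(\omega^{m/2}w_m)_{1\le m\le M}$ with the summable sequence $((j+1)\omega^{j/2})_{j\ge0}$. Young's convolution inequality and (15) give, respectively,

$$\mathbb Ef(g_1)^2\le KT^2/N,\qquad f(g)\le KT\big(1+(g-M)_+\big).$$

Let $\bar f=\mathbb Ef(g_1)/\mathbb E(g_1+1)\le KT/\sqrt N$, and put

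$$W_i=\frac{f(g_i)}{T}-\frac{\bar f\,(g_i+1)}{T}.$$

These variables have mean zero. For small $k$, each of the two terms $X$ in this difference satisfies $\mathbb E[X^2e^{2kX}]\le K/N$. For the first, use the second-moment bound on $\{g_i\le M\}$ and the bound $\Pr(g_i=M+j)\le\omega^j/N$ beyond it. For the second, use the geometric tail of $g_i$. Hence $\mathbb Ee^{\pm kW_i}\le1+K/N$. Doob's maximal inequality now gives

$$\Pr\Big(\max_{j\le N}\Big|\sum_{i\le j}W_i\Big|>x\Big)\le Ke^{-kx}.$$

Let piece $\nu\le N$ contain occasion $N$. Then $S(V^0)$ lies between $\sum_{i<\nu}f(g_i)$ and $\sum_{i\le\nu}f(g_i)$, so

$$|S(V^0)-\bar fN|\le T\max_{j\le N}\Big|\sum_{i\le j}W_i\Big|+\bar f\,(g_\nu+1).$$

Since $\Pr(g_\nu\ge g)\le(g+1)\omega^g$, this proves (18) with $s_0=\bar fN$.

**The excess due to use.** Let $1\le x\le T$ and $\mu\ge x/T$, and extend the renewal process indefinitely. Assign context $i$ the reward $X_i=w_m$ if all of the following hold:

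- it has length $m+1$, with $1\le m\le M$;
- $U_t=1$ on its last $m$ occasions;
- $\xi_t=0$ on its last occasion.

Otherwise set $X_i=0$. The last $m$ occasions of a rewarded context form a window counted in $S(V)$ but not in $S(V^0)$. Hence $S(V)-S(V^0)$ is at least the total reward of the contexts completed by time $N$.

Given $\mu$, the rewards are independent and identically distributed. They lie in $[0,KT]$ by (15). By (7),

$$\mathbb E_\mu X_i=\sum_{m=1}^M hc^m(1-\varepsilon)\,w_m\,\mathbb E_\mu\theta^m\ge k\mu\sum_{m=1}^M\omega^mw_m^2\ge kxT/N.$$

The first $\lfloor hN/2\rfloor$ contexts are completed by time $N$, except with probability at most $Ke^{-kN}\le Ke^{-kx}$. By the Chernoff bound, their total reward exceeds $k_1xT$, for a fixed $k_1>0$, except with probability at most $e^{-kx}$.

Together with (18), this shows that the events

$$\mathcal E_x=\{S(V)\le s_0+k_1xT/2\}$$

satisfy condition (ii). Lemma 1(a) proves (6). The sum in (6) is of constant order when $c^2<\omega$ and is comparable to its last term when $c^2>\omega$. This gives the two stated regimes and completes the proof of Proposition 4. $\square$
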